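\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal aggregation of stable procedures without a hold-out sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the aggregation of $M$ procedures that are trained on the same data that is used to combine them. For affine estimators this reuse is known to cost nothing. We identify its cost for two standard nonlinear families.

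Let $1-\delta$ be the confidence level and $t=\log(M/\delta)$. For $\beta$-uniformly stable learning algorithms and a sample of size $n$, the optimal remainder is of order $(\beta+1/n)t$ whenever $\delta\lesssim 1/(1+n\beta)$. For $1$-Lipschitz estimators of a gaussian mean whose Jacobians have squared Frobenius norm at most $s$, the optimal dimension-free remainder is of order $t+\sqrt{st}$. Both rates are attained by the midpoint of two of the fitted procedures, and the lower bounds apply to every method. Finally, the logarithmic rate of the affine theory fails even for least squares with convex penalties: in $\R^d$, aggregating $d^2$ such estimators can cost $d^{1/8}$.
\end{abstract}

\section{Aggregation with and without a hold-out sample}

Let $(X,Y)$ have an unknown distribution $P$ on $\Omega\times[-1,1]$, and let $R(f)=\E(f(X)-Y)^2$ be the risk of a function $f$. In model-selection aggregation one receives functions $f_1,\dots,f_M$ and an independent sample $S=(X_i,Y_i)_{i=1}^n$. The task is to produce $\tilde f$ for which, with probability at least $1-\delta$,
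\begin{equation}\label{eq:goal}
R(\tilde f)\le\min_{j\le M}R(f_j)+\eps .
\end{equation}
The leading constant in \eqref{eq:goal} is $1$, and the question is how small the \emph{remainder} $\eps$ can be.

Usually the $f_j$ are the outputs of learning algorithms $A_1,\dots,A_M$. To apply the classical theory one must split the data, and one then competes only with algorithms that were deprived of part of the sample. Here the benchmark is $f_j=A_j(S)$: each algorithm sees all the data, and there is no other data for aggregation.

The same question arises in the gaussian sequence model. There one observes $Y=\theta+g$, where $\theta\in\R^d$ is unknown and $g$ is a standard gaussian vector. Given estimators $f_j:\R^d\to\R^d$, one wants $\tilde\theta$ for which, with probability at least $1-\delta$,
\begin{equation}\label{eq:goalG}
|\tilde\theta-\theta|^2\le\min_{j\le M}|f_j(Y)-\theta|^2+\eps .
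\end{equation}

Some notation is needed before we continue. Throughout, $M\ge2$, $0<\delta<1$ and
$$
t=\log(M/\delta).
$$
The letters $c,C$ stand for positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. $Ph$ and $P_nh$ are the true and empirical means of $h$. All maps are assumed jointly measurable.

\subsection{What has to be overcome}

We call a remainder \emph{optimal} for a family of procedures if it can be guaranteed for any $M$ members of the family, while for some $M$ members no method guarantees a fixed fraction of it. In the lower bounds a method may be randomized, may know the procedures completely, and may return any function or vector.

\subsubsection*{Fixed dictionaries}
If the $f_j$ do not depend on the data, the optimal remainder is of order $t/n$ in \eqref{eq:goal} and of order $t$ in \eqref{eq:goalG}; see \cite{Tsy,Aud,LM,LR,Bel18}. Selecting one of the $f_j$ does not attain it. One has to use the fact that the average of two distant functions of similar risk is better than either.

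\subsubsection*{Reuse of the data}
For \emph{affine} estimators with bounded operator norms, the remainder in \eqref{eq:goalG} is still of order $t$, however many degrees of freedom they have. This is the outcome of the line of work \cite{LB,DS,DRXZ,Bel18}; see also \cite{Peng}. Bellec \cite{Bel18} asks whether dependence on the data raises the price of aggregation, and answers the question in the affine case.

Much less is known for nonlinear procedures. The method of \cite{Bel16} handles the Lasso path, at a price that grows with the size of the support. The closest result to ours is due to Bellec and Zhang \cite{BZ}, who select among Lipschitz estimators by Stein's unbiased risk estimate. Their remainder involves the size of the Jacobians and is polynomial in $M/\delta$. They show that a dimension-dependent term is unavoidable for that particular rule, which leaves open whether a better rule recovers the affine rate. Ordentlich \cite{Ord} combines two arbitrary denoisers for the binary symmetric channel, with a remainder that vanishes asymptotically.

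In learning theory the usual condition under which data may be reused is uniform stability \cite{BE}; for the role of stability in cross-validation and in comparing algorithms, see \cite{LMi,LuB}. For $\beta$-stable algorithms there are two natural approaches.
\begin{description}
\item{$\bullet$} Withhold $h$ examples. This changes each output by at most $h\beta$ and leads to the remainder $h\beta+t/h$, which is at best of order $\sqrt{\beta t}+t/n$.
\item{$\bullet$} Select by training error. The generalization bounds of \cite{FV,BKZ}, with their factor $\log n$ removed in \cite{NN}, give the remainder $\sqrt{t/n}+\beta t$.
\end{description}
Both give the slow rate $\sqrt{t/n}$ even when $\beta=1/n$. Fast rates for a single stable, approximate empirical minimizer were proved in \cite{KZ}, but under a Bernstein condition, which a general dictionary does not satisfy.

\begin{framed}
We show that reuse of the data has a price for both stable algorithms and Lipschitz estimators, we determine that price, and we attain it with one procedure.
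\end{framed}

\section{The main results in detail}

\begin{Definition}
An algorithm $A$ maps each $S\in(\Omega\times[-1,1])^n$ to a function $A(S):\Omega\to[-1,1]$. It is \emph{$\beta$-stable} if $\sup_x|A(S)(x)-A(S')(x)|\le\beta$ whenever $S$ and $S'$ differ in one example.
\end{Definition}

No assumption is made on $P$, and the algorithms need not be symmetric or minimize anything.

\begin{framed}
\begin{Theorem}\label{thm:stable}
$(1)$ Let $A_j$ be $\beta_j$-stable for $j\le M$. The procedure of Section~\ref{sec:proc}, given $\delta$ and the $\beta_j$, returns $\tilde f$ such that for every $P$, with probability at least $1-\delta$,
$$
R(\tilde f)\le\min_{j\le M}\Big\{R(A_j(S))+C\Big(\beta_j+\frac1n\Big)t\Big\}.
$$
$(2)$ Let $n\ge1$, $M\ge2$, $0\le\beta\le1$ and $\delta\le10^{-7}/(1+n\beta)$. There are $\beta$-stable algorithms $A_1,\dots,A_M$ on a finite set $\Omega$ such that for every method $\hat f$ there is a $P$ under which, with probability at least $\delta$,
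$$
R(\hat f)\ge\min_{j\le M}R(A_j(S))+c\min\Big\{1,\Big(\beta+\frac1n\Big)t\Big\}.
$$
\end{Theorem}
\end{framed}

Thus the training sample of $\beta$-stable algorithms is worth as much as a fresh sample of size $\min\{n,1/\beta\}$. In $(1)$, each competitor is charged only for its own stability, so unstable algorithms on the list do no harm.

Let us turn to the gaussian model. A known noise level $\sigma$ simply multiplies all remainders by $\sigma^2$.

\begin{Definition}
An estimator $f:\R^d\to\R^d$ is \emph{$s$-regular} if it is $1$-Lipschitz and its Jacobian satisfies $\|\nabla f\|_F^2\le s$ almost everywhere.
\end{Definition}

Every $1$-Lipschitz estimator is $d$-regular, and an orthogonal projection of rank $s$ is $s$-regular. Hence $s$ plays the part of the number of degrees of freedom.

\begin{framed}
\begin{Theorem}\label{thm:lip}
$(1)$ Let $f_j$ be $s_j$-regular for $j\le M$. The procedure of Section~\ref{sec:proc}, given $\delta$ and the $s_j$, returns $\tilde\theta$ such that for every $\theta$, with probability at least $1-\delta$,
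$$
|\tilde\theta-\theta|^2\le\min_{j\le M}\Big\{|f_j(Y)-\theta|^2+C\big(t+\sqrt{s_jt}\big)\Big\}.
$$
$(2)$ Let $M\ge2$, $s\ge0$ and $\delta\le10^{-7}$. There are a dimension $d$ and $s$-regular estimators $f_1,\dots,f_M$ such that for every method $\hat\theta$ there is a $\theta$ under which, with probability at least $\delta$,
$$
|\hat\theta-\theta|^2\ge\min_{j\le M}|f_j(Y)-\theta|^2+c\big(t+\sqrt{st}\big).
$$
\end{Theorem}
\end{framed}

The dimension in $(2)$ is very large. One might therefore still hope for a remainder that is polylogarithmic in $d$, at least for \emph{proximal} estimators. These are the maps
$$
f(y)=\operatorname{argmin}_x\big\{|y-x|^2/2+{\rm pen}(x)\big\}
$$
with a closed proper convex penalty, and they are all $1$-Lipschitz. The next result, proved in Appendix~\ref{app}, rules this out.

\begin{Theorem}\label{thm:prox}
For every sufficiently large $d$ there are $M\le d^2$ proximal estimators on $\R^d$ such that for every method $\hat\theta$ there is a $\theta$ under which, with probability at least $0.9$,
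$$
|\hat\theta-\theta|^2\ge\min_{j\le M}|f_j(Y)-\theta|^2+c\,d^{1/8}.
$$
\end{Theorem}

\begin{Remark}
Two questions are not settled here. The first is the exact order in Theorem~\ref{thm:stable} when $\delta$ is much larger than $1/(1+n\beta)$. The second is the exact power of $d$ when the remainder for Lipschitz estimators is expressed through the dimension alone; our results place it between $1/8$ and $1/2$.
\end{Remark}

\subsection{Example -- choosing a kernel and a penalty}
Let ${\cal H}_j$ be reproducing kernel Hilbert spaces whose kernels are bounded by $1$. Let $\phi_j$ be losses that are convex and $1$-Lipschitz in their first argument, and let $0<\lambda_j\le1$. Define $A_j(S)$ by minimizing
$$
\frac1n\sum_{i=1}^n\phi_j(f(X_i),Y_i)+\lambda_j\|f\|_{{\cal H}_j}^2
$$
and clipping the result to $[-1,1]$. Support vector regression is a special case. These algorithms are in general nonlinear in the labels, and $A_j$ is $1/(\lambda_jn)$-stable \cite{BE}. By Theorem~\ref{thm:stable}, with probability at least $1-\delta$,
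$$
R(\tilde f)\le\min_{j\le M}\Big\{R(A_j(S))+C\,\frac{\log(M/\delta)}{\lambda_jn}\Big\}.
$$
The hold-out argument described above gives only the square root of this remainder.

\section{The procedure in detail}\label{sec:proc}
The procedure has two components. The first computes risk estimates $\hat R_j$, estimates $\hat D_{jk}$ of squared distances, and tolerances $r_j$. The second uses these numbers to choose two indices. Set
$$
\bar t=\log(6M^2/\delta)\le5t.
$$

\subsubsection*{Estimating risks and distances}
For stable algorithms, put $f_j=A_j(S)$ and evaluate on the training sample itself:
$$
\hat R_j=\frac1n\sum_{i=1}^n(f_j(X_i)-Y_i)^2,\qquad
\hat D_{jk}=P_n(f_j-f_k)^2,\qquad
r_j=256\Big(\beta_j+\frac1n\Big)\bar t.
$$
In the gaussian model, write $f_j$ for $f_j(Y)$ and use Stein's estimate:
$$
\hat R_j=|f_j-Y|^2+2\dv f_j(Y),\qquad
\hat D_{jk}=|f_j-f_k|^2,\qquad
r_j=16\bar t+6\sqrt{s_j\bar t}.
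$$

\subsubsection*{Choosing the pair}
\begin{framed}
\begin{description}
\item{$(1)$} Let $a$ minimize $j\mapsto\hat R_j+4r_j$.
\item{$(2)$} Let $b$ minimize $j\mapsto\hat R_j+4r_j-\hat D_{aj}/4$.
\item{$(3)$} Return $(f_a+f_b)/2$.
\end{description}
\end{framed}
Note that each learning algorithm is trained once.

\section{Proof of the upper bounds}
The argument has two parts. First we show that the procedure succeeds if the error in comparing two candidates is at most a small multiple of their squared distance, plus their tolerances. Then we verify that this is so despite the dependence on the data. In both models, the second part rests on the uniqueness of a fixed point.

\subsection{A deterministic step}
The idea of paying for such errors by passing to a midpoint is that of Mendelson \cite[Section 4.1]{Men}. The two-step choice is in the manner of Audibert's star procedure \cite{Aud}; see also \cite{KRV}. We need a version with unequal tolerances.

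\begin{Lemma}\label{lem:det}
Let $f_1,\dots,f_M,y$ belong to a Hilbert space, and set $R_j=\|f_j-y\|^2$ and $D_{jk}=\|f_j-f_k\|^2$. Assume that $r_j\ge0$ and that for all $j,k$,
\begin{align}
|(\hat R_j-\hat R_k)-(R_j-R_k)|&\le D_{jk}/16+r_j+r_k,\label{eq:c1}\\
|\hat D_{jk}-D_{jk}|&\le D_{jk}/2+r_j+r_k.\label{eq:c2}
\end{align}
Then the chosen indices satisfy $\|(f_a+f_b)/2-y\|^2\le\min_j\{R_j+6r_j\}$.
\end{Lemma}

\begin{proof}
Fix $j$. By \eqref{eq:c1} and the choice of $a$,
$$
R_a-R_j\le D_{aj}/16+5r_j-3r_a.
$$
By \eqref{eq:c1} for the pairs $(b,a)$ and $(a,j)$,
$$
R_b-R_j\le\hat R_b-\hat R_j+(D_{ab}+D_{aj})/16+2r_a+r_b+r_j.
$$
By the choice of $b$ and \eqref{eq:c2},
$$
\hat R_b-\hat R_j\le4r_j-4r_b+\tfrac38D_{ab}-\tfrac18D_{aj}+\tfrac14(2r_a+r_b+r_j).
$$
Add the three inequalities. The terms in $D_{aj}$ cancel and the coefficients of $r_a$ and $r_b$ are negative, so
$$
R_a+R_b\le2R_j+\tfrac7{16}D_{ab}+11r_j.
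$$
The claim follows because $\|(f_a+f_b)/2-y\|^2=(R_a+R_b)/2-D_{ab}/4$.
\end{proof}

\subsection{The random components}
\subsubsection*{Products of conditional densities}
A product of conditional densities integrates to one if each factor is conditioned only on the preceding variables. The next lemma says that little is lost if each factor depends weakly on \emph{all} the other variables. For $z\in{\cal Z}^n$, let $z^{i\to w}$ be $z$ with its $i$-th coordinate replaced by $w$.

\begin{Lemma}\label{lem:fixed}
Let $({\cal Z},P)$ be a probability space and let $q_1,\dots,q_n:{\cal Z}^n\to(0,\infty)$. Assume that $\int q_i(z^{i\to w})\,dP(w)=1$ for all $i$ and $z$, and that $\log q_i$ changes by at most $\alpha$ when one coordinate other than the $i$-th is changed. If $n\alpha\le1/20$, then
$$
\int\prod_{i=1}^nq_i\,dP^n\le2.
$$
\end{Lemma}

We sample from all the densities at once using Poisson processes, as in \cite{LA}, and count fixed points. To our knowledge, counting fixed points of a random map entered the study of stability in \cite{NN}, on the discrete cube.

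\begin{proof}
Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes on ${\cal Z}\times(0,\infty)$ with intensity $dP\,dx$. A \emph{selection} is a tuple $\xi$ with $\xi_i=(z_i,x_i)\in\Pi_i$ for every $i$. The \emph{score} of a point $(w,x)\in\Pi_i$ against $z$ is $x/q_i(z^{i\to w})$. For a selection $\xi$, compute all scores against its own $z$ and set
$$
\gamma_i(\xi)=\log\frac{\text{infimum of the scores in }\Pi_i\setminus\{\xi_i\}}{\text{score of }\xi_i}.
$$
Let ${\cal G}$ be the set of $\gamma\in\R^n$ such that, for every $1\le k\le n$, fewer than $k$ coordinates of $\gamma$ are at most $2\alpha k$. Taking $k=1$ shows that ${\cal G}\subset(0,\infty)^n$. Call $\xi$ \emph{safe} if $\gamma(\xi)\in{\cal G}$.

There is at most one safe selection. Indeed, suppose that $\xi$ and $\xi'$ are safe and differ at exactly $k\ge1$ indices, and let $i$ be one of them. Against $z'$, the point $\xi_i'$ has a lower score than $\xi_i$. Replacing $z'$ by $z$ changes the logarithm of each score by at most $\alpha k$, and hence $\gamma_i(\xi)\le2\alpha k$. This holds at $k$ indices, so $\xi$ is not safe, a contradiction.

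Next we compute the expected number of safe selections. For a fixed $z$, the lowest score $E_i$ in $\Pi_i$ satisfies
$$
\Pr(E_i>u)=\exp\Big(-u\int q_i(z^{i\to w})\,dP(w)\Big)=e^{-u},
$$
and the $E_i$ are independent. The Mecke formula \cite[Chapter 4]{LP} states that a Poisson process $\Pi$ of intensity $\nu$ satisfies $\E\sum_{\xi\in\Pi}F(\xi,\Pi\setminus\{\xi\})=\int\E F(\xi,\Pi)\,d\nu(\xi)$ for $F\ge0$. Apply it to each $\Pi_i$, and then substitute $x_i=E_iq_i(z)e^{-\gamma_i}$. Since $\E E_i=1$,
\begin{align*}
1&\ge\int\!\!\int_{(0,\infty)^n}\Pr\Big(\big(\log(E_iq_i(z)/x_i)\big)_{i\le n}\in{\cal G}\Big)\,dx\,dP^n(z)\\
&=\int\prod_{i=1}^nq_i\,dP^n\cdot\int_{\cal G}e^{-\sum_i\gamma_i}\,d\gamma.
\end{align*}
The last factor is the probability that $n$ independent standard exponential variables form a vector in ${\cal G}$. By the union bound it is at least
$$
1-\sum_{k=1}^n\binom nk(2\alpha k)^k\ge1-\sum_{k\ge1}(2e\alpha n)^k\ge\frac12.
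$$
\end{proof}

Lemma~\ref{lem:fixed} yields a Bernstein inequality in terms of the second moment of the function that was actually learned. Compare \cite{KZ}, where an estimate of this kind carries a factor $\log n$.

\begin{Corollary}\label{cor:bern}
Let $h_S:{\cal Z}\to[-1,1]$ change by at most $\beta$ in the uniform norm when one coordinate of $S=(Z_i)_{i=1}^n$ is changed. Let $0<\lambda\le1$ with $\lambda n\beta\le1/40$, and let $S\sim P^n$. Then for every $x>0$, with probability at least $1-6e^{-x}$,
$$
|(P_n-P)h_S|\le\lambda Ph_S^2+\frac{x}{\lambda n}.
$$
\end{Corollary}

\begin{proof}
Fix $w_0\in{\cal Z}$ and put $h_i=h_{S^{i\to w_0}}$, which does not depend on $Z_i$. The functions $q_i(S)=e^{\lambda h_i(Z_i)}/Pe^{\lambda h_i}$ satisfy the hypotheses of Lemma~\ref{lem:fixed} with $\alpha=2\lambda\beta$. As $e^u\le1+u+u^2$ for $|u|\le1$, we have $\log Pe^{\lambda h_i}\le\lambda Ph_i+\lambda^2Ph_i^2$. Also, $|h_i-h_S|\le\beta$ and $|h_i^2-h_S^2|\le2\beta$. Therefore
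$$
\sum_{i=1}^n\log q_i(S)\ge\lambda n(P_n-P)h_S-\lambda^2nPh_S^2-4\lambda n\beta,
$$
and so
$$
\E\exp\big(\lambda n(P_n-P)h_S-\lambda^2nPh_S^2\big)\le2e^{1/10}\le3.
$$
Apply Markov's inequality, and repeat for $-h_S$.
\end{proof}

\subsubsection*{The gaussian counterpart}
In the gaussian model the role of Lemma~\ref{lem:fixed} is played by a change of variables, a finite-dimensional case of Ramer's formula \cite{Ram}.

\begin{Lemma}\label{lem:ramer}
Let $u:\R^d\to\R^d$ be $2$-Lipschitz and let $0<\lambda\le1/4$. For every $x>0$, with probability at least $1-e^{-x}$,
$$
\inr{g,u(g)}-\dv u(g)\le\frac\lambda2|u(g)|^2+\lambda\|\nabla u(g)\|_F^2+\frac x\lambda.
$$
\end{Lemma}

\begin{proof}
The map $T(y)=y-\lambda u(y)$ is Lipschitz and injective. If $\varphi$ is the standard gaussian density, the area formula gives $\int\varphi(Ty)|\det\nabla T(y)|\,dy\le1$. In other words,
$$
\E\Big[\exp\big(\lambda\inr{g,u(g)}-\lambda^2|u(g)|^2/2\big)\,|\det(I-\lambda\nabla u(g))|\Big]\le1.
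$$
If $\|B\|_{op}\le1/2$ and $k\ge2$, then $|\tr B^k|\le2^{2-k}\|B\|_F^2$. Hence
$$
\log\det(I-B)=-\sum_{k\ge1}\frac{\tr B^k}{k}\ge-\tr B-\|B\|_F^2.
$$
Use this with $B=\lambda\nabla u(g)$ and apply Markov's inequality.
\end{proof}

\subsection{Completing the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:stable}$(1)$]
We apply Lemma~\ref{lem:det} in $L_2(P)$ with $y=Y$. For $j<k$ consider the functions
$$
h_S=\tfrac14\big((f_j-Y)^2-(f_k-Y)^2\big)\qquad\text{and}\qquad h_S=\tfrac14(f_j-f_k)^2.
$$
Both are bounded in absolute value by $\min\{1,|f_j-f_k|\}$, so $Ph_S^2\le D_{jk}$. Both change by at most $\beta_j+\beta_k$ when one example is changed. Use Corollary~\ref{cor:bern} with $x=\bar t$ and $1/\lambda=64(1+n\beta_j+n\beta_k)$. With probability at least $1-6M^2e^{-\bar t}=1-\delta$, for all pairs, the left-hand sides of \eqref{eq:c1} and \eqref{eq:c2} are at most
$$
4\lambda D_{jk}+\frac{4\bar t}{\lambda n}\le\frac{D_{jk}}{16}+r_j+r_k.
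$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}$(1)$]
We apply Lemma~\ref{lem:det} in $\R^d$ with $y=\theta$. Condition \eqref{eq:c2} is trivial. For $j\ne k$ let $u=(f_j-f_k)(\theta+\cdot)$ and $s=s_j+s_k$. Then $\|\nabla u\|_F^2\le2s$ almost everywhere, and
$$
(R_j-R_k)-(\hat R_j-\hat R_k)=2\big(\inr{g,u(g)}-\dv u(g)\big).
$$
Use Lemma~\ref{lem:ramer} with $x=\bar t$ and $\lambda=\min\{1/16,\sqrt{\bar t/s}\}$. With probability at least $1-\delta$, for all ordered pairs, the last expression is at most
$$
\lambda D_{jk}+4\lambda s+\frac{2\bar t}{\lambda}\le\frac{D_{jk}}{16}+32\bar t+6\sqrt{s\bar t}\le\frac{D_{jk}}{16}+r_j+r_k.
$$
\end{proof}

\section{Proof of the lower bounds}
In both constructions the last procedure always returns zero. This forces a successful method to stay near zero when the data is pure noise. The other procedures extract a signal from data that is hard to distinguish from pure noise.

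\subsection{Stable algorithms}
Algorithms that gradually increase the weight of an extreme feature were used in \cite{Dew} to produce large generalization gaps. Here we use a similar device, but we need an obstruction to every method of aggregation.

\begin{proof}[Proof of Theorem~\ref{thm:stable}$(2)$]
Let $U$ be the disjoint union of sets $U_1,\dots,U_{M-1}$ of size $L$, and let $0<\rho\le1/2$; both parameters are chosen below. Let $X=(X(u))_{u\in U}$ be uniform on $\Omega=\{-1,1\}^U$, and let $Y\in\{-1,1\}$. Under $P_0$ set $\E(Y|X)=0$, and under $P_u$ set $\E(Y|X)=\rho X(u)$. The same symbols denote the laws of the sample. Put
$$
T_u=|\{i:Y_i=X_i(u)\}|,\qquad\Lambda(x)=(1+\rho)^x(1-\rho)^{n-x}.
$$
The likelihood ratio of the sample, $dP_u/dP_0$, equals $\Lambda(T_u)$.

\emph{The algorithms.} Let $A_M\equiv0$. For $j<M$, let $\hat u$ maximize $T_u$ over $U_j$, and let $G\ge0$ be its lead over the runner-up, with $G=\infty$ if $L=1$. Define
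$$
A_j(S)(x)=\min\{\rho,\beta G/2\}\,x(\hat u),
$$
where the coefficient is understood to be $\rho$ if $L=1$. Changing one example changes every $T_u$ by at most $1$. If the leader stays the same, the lead changes by at most $2$. If the leader changes, the old and new leads add up to at most $2$. In either case the output changes by at most $\beta$, so $A_j$ is $\beta$-stable.

Suppose that under each of these distributions, with probability greater than $1-\delta$,
\begin{equation}\label{eq:suppose}
R(\hat f)<\min_jR(A_j(S))+\rho^2/4.
\end{equation}
Let $B_u$ be the event $\|\hat f(X)-\rho X(u)\|_{L_2}<\rho/2$. These events are disjoint, and on each of them $\|\hat f\|_{L_2}>\rho/2$, so \eqref{eq:suppose} fails there under $P_0$. Hence we may fix $j$ and $u\in U_j$ with
\begin{equation}\label{eq:small}
P_0(B_u)\le\frac{\delta}{(M-1)L}\le\frac{2e^{-t}}{L}.
\end{equation}

\emph{The case $\beta<1/n$.} Take $L=1$ and $\rho^2=\min\{1/4,t/(2n)\}$. Then $A_j$ always returns the regression function of $P_u$, so \eqref{eq:suppose} gives $P_u(B_u)>1-\delta$. But by the Cauchy--Schwarz inequality,
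$$
P_u(B_u)^2\le(1+\rho^2)^nP_0(B_u)\le2e^{-t/2}\le2\sqrt\delta,
$$
which is a contradiction.

\emph{The case $\beta\ge1/n$.} Take $\rho^2=\min\{1/4,\beta t/24\}$ and $k=\lceil2\rho/\beta\rceil$. Since $t\ge1$ and $\beta\le1$, we have $k\ge1/\sqrt{6\beta}$. Under $P_u$, the variable $T_u$ is within $\sqrt n$ of its mean with probability at least $3/4$. The integers in that range are covered by at most $3\sqrt n/k+1\le9\sqrt{n\beta}$ runs of $k$ consecutive integers. So there is an integer $\tau$, depending only on $n,\rho,k$, such that
$$
P_u(\tau+k\le T_u<\tau+2k)\ge\frac1{12\sqrt{n\beta}}.
$$
Set $L=\lceil\Lambda(\tau)/2\rceil$. Let ${\cal E}$ be the event that $\tau+k\le T_u<\tau+2k$ and that $T_v\le\tau$ for all $v\in U_j\setminus\{u\}$.

Under $P_u$, the variables $T_v$ for $v\ne u$ are ${\rm Bin}(n,1/2)$ and jointly independent of $T_u$. As $\Lambda$ is increasing and $\E\Lambda(T_v)=1$, each of them exceeds $\tau$ with probability at most $1/\Lambda(\tau)$. Since $L-1\le\Lambda(\tau)/2$,
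$$
P_u({\cal E})\ge\frac1{24\sqrt{n\beta}}.
$$
On ${\cal E}$ the lead of $u$ is at least $k$, so $A_j$ returns the regression function of $P_u$. By \eqref{eq:suppose}, $P_u({\cal E}\setminus B_u)\le\delta$. Moreover, $\log\frac{1+\rho}{1-\rho}\le3\rho$ and $6k\rho\le12\rho^2/\beta+3\le t/2+3$. Hence, on ${\cal E}$,
$$
\Lambda(T_u)\le\Lambda(\tau)e^{6k\rho}\le2Le^{t/2+3}.
$$
Together with \eqref{eq:small}, this gives
$$
\frac1{24\sqrt{n\beta}}\le\delta+P_u({\cal E}\cap B_u)\le\delta+4e^{3-t/2}\le60\sqrt\delta,
$$
which contradicts $\delta\le10^{-7}/(n\beta)$.

In both cases $\rho^2/4\ge c\min\{1,(\beta+1/n)t\}$, and the proof is complete.
\end{proof}

\subsection{Lipschitz estimators}
Define the \emph{gain} of an estimate over zero by
$$
\Gamma(\hat\theta)=|\theta|^2-|\hat\theta-\theta|^2=2\inr{\hat\theta,\theta}-|\hat\theta|^2.
$$
Let $w=\hat\theta/|\hat\theta|$, taken to be any unit vector if $\hat\theta=0$. Let $P_0$ and $\E_0$ refer to $\theta=0$. We use the following form of the second moment method.

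\begin{Lemma}\label{lem:gain}
Let $\theta,\theta'$ be independent, with a common law $\pi$ of bounded support. Set $V=\inr{\theta,\theta'}$ and $Y=\theta+g$. For every method $\hat\theta$ and every event $B$ determined by $\hat\theta$,
$$
\E\big[\Gamma(\hat\theta)_+{\bf 1}_B\big]\le\big(P_0(B)\,\E V^2e^V\big)^{1/2}.
$$
\end{Lemma}

\begin{proof}
Let $\Lambda_\theta(y)=\exp(\inr{\theta,y}-|\theta|^2/2)$ and $\Sigma(y)=\int\theta\theta^\top\Lambda_\theta(y)\,d\pi(\theta)$. Since $\Gamma(\hat\theta)\le\inr{w,\theta}^2$, the left-hand side is at most
$$
\E_0\big[w^\top\Sigma(Y)w\,{\bf 1}_B\big]\le\big(P_0(B)\,\E_0\|\Sigma(Y)\|_F^2\big)^{1/2}.
$$
Finally, $\E_0\Lambda_\theta\Lambda_{\theta'}=e^{\inr{\theta,\theta'}}$, and so $\E_0\|\Sigma(Y)\|_F^2=\E V^2e^V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}$(2)$]
Set $K=t/2\ge1$ and $f_M\equiv0$, and let $J$ be uniform on $\{1,\dots,M-1\}$. We construct $s$-regular estimators, a prior, and a number $\Delta\ge(t+\sqrt{st})/6$ such that:
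\begin{description}
\item{$(a)$} $\Gamma(f_J(Y))\ge3\Delta/4$ with probability at least $3/4$;
\item{$(b)$} $\E V^2e^V\le4\Delta^2e^K/M$;
\item{$(c)$} $\E\inr{w,\theta}^2\le2\Delta$ for every method.
\end{description}

These properties suffice. Suppose that for every $\theta$, the excess loss of $\hat\theta$ is below $\Delta/1000$ with probability greater than $1-\delta$. By $(a)$, $\Gamma(\hat\theta)\ge\Delta/2$ with probability at least $1/2$, and so $\E\Gamma(\hat\theta)_+\ge\Delta/4$. Let $B=\{|\hat\theta|^2\ge\Delta/1000\}$. Because $f_M\equiv0$, we have $P_0(B)\le\delta$. On $B$ use Lemma~\ref{lem:gain} and $(b)$. Outside $B$ use $\Gamma(\hat\theta)\le2|\hat\theta|\,|\inr{w,\theta}|$ and $(c)$. The result is
$$
\E\Gamma(\hat\theta)_+\le2\Delta(\delta/M)^{1/4}+2\Delta\sqrt{2/1000}<\Delta/4,
$$
a contradiction.

If $s\le t$, take the constant estimators $f_j\equiv\sqrt K e_j$ in $\R^{M-1}$, with $\theta=\sqrt Ke_J$ and $\Delta=K$. Properties $(a)$--$(c)$ are immediate.

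If $s>t$, we use a sparse prior of the kind familiar from signal detection \cite{Ing}. Define $\mu>0$ by $4K\mu^4=s$, and set $\Delta=K\mu^2=\sqrt{st/8}$. Take $M-1$ blocks of $m$ coordinates each, where $m$ is large, and define $p$ by $mp^2e^{\mu^2}=K$. In block $J$, the coordinates of $\theta$ are independent, equal to $\mu$ with probability $p$ and to $0$ otherwise. Outside that block they vanish. Put
$$
\ell(x)=e^{\mu x-\mu^2/2},\qquad\psi(x)=\min\{p\mu\,\ell(x),1/\mu\}.
$$
Let $F_j(y)$ have coordinates $\psi(y_i)$ in block $j$ and zero elsewhere. Let $f_j(y)$ be the projection of $F_j(y)$ onto the centred ball of radius $2\sqrt\Delta$.

\emph{Regularity.} Almost everywhere, $0\le\psi'\le\mu\psi\le1$. So $F_j$ is $1$-Lipschitz and $\|\nabla F_j\|_F\le\mu|F_j|$. The projection is $1$-Lipschitz, and its local Lipschitz constant at a point $x$ is at most $2\sqrt\Delta/|x|$. Therefore $f_j$ is $1$-Lipschitz and $\|\nabla f_j\|_F^2\le4\Delta\mu^2=s$.

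\emph{Property $(a)$.} Let $m\to\infty$ with $\mu$ and $K$ fixed, so that $p\to0$. Then $\psi/p$ increases to $\mu\ell$, and $\E\ell(g_1)^2=\E\ell(\mu+g_1)=e^{\mu^2}$. It follows that the means of $|F_J(Y)|^2$ and of $\inr{F_J(Y),\theta}$ both tend to $K\mu^2=\Delta$. Each is a sum of $m$ independent terms. Their variances are $O(mp^4)$ and $O(mp^3)$ respectively, and so tend to zero. Thus $f_J(Y)=F_J(Y)$ with probability tending to one, and $\Gamma(f_J(Y))\to\Delta$ in probability.

\emph{Property $(b)$.} If $\theta$ and $\theta'$ use different blocks, then $V=0$. Otherwise, which happens with probability at most $2/M$, we have $V=\mu^2Q$ with $Q\sim{\rm Bin}(m,p^2)$. Now $\E e^{\mu^2Q}\le e^K$, and tilting the law of $Q$ by $e^{\mu^2Q}$ produces a binomial law of mean at most $K$. Hence $\E Q^2e^{\mu^2Q}\le(K^2+K)e^K\le2K^2e^K$.

\emph{Property $(c)$.} Given $Y$ and $J$, the coordinates of $\theta$ are independent, with variances at most $\mu^2/4\le\Delta/4$. In block $J$ their means are $p\mu\ell(Y_i)/(1-p+p\ell(Y_i))$. Thus, once $p\le1/3$,
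$$
\E\inr{w,\theta}^2\le mp^2\mu^2\,\E\frac{\ell(g_1)^2}{1-p+p\ell(g_1)}+\frac\Delta4\le\frac\Delta{1-p}+\frac\Delta4\le2\Delta.
$$
\end{proof}

\appendix
\section{Convex penalties}\label{app}
The example behind Theorem~\ref{thm:prox} is a rank-one signal in a gaussian matrix, exactly at the spectral threshold. A Lipschitz spectral estimator gains a power of the dimension there. Yet a second moment computation, as in \cite{MRZ}, shows that the signal can be hidden among polynomially many rotated copies of the model.

Identify $\R^{d'}$, $d'=N(N+1)/2$, with the symmetric $N\times N$ matrices under the Frobenius inner product. Then $W_0=\sqrt{2/N}\,g$ belongs to the Gaussian Orthogonal Ensemble, with off-diagonal variance $1/N$. Set
$$
\kappa=N^{-1/2},\qquad z_1=2+\kappa,\qquad z_2=2+4\kappa,\qquad\omega(z)=\frac{z-\sqrt{z^2-4}}2,
$$
and note that $\omega(z_i)=1-i\sqrt\kappa+O(\kappa)$ for $i=1,2$.

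We use the following case of eigenvalue rigidity \cite{EYY} and of the isotropic law outside the spectrum \cite[Theorem 2.3]{KY}. At these points the error in the latter is $N^{-1/2+o(1)}\kappa^{-1/4}=N^{-3/8+o(1)}$.

\begin{Theorem}[\cite{EYY,KY}]\label{thm:iso}
For each fixed unit vector $v\in\R^N$, with probability $1-O(N^{-2})$,
$$
\|W_0\|_{op}\le2+N^{-3/5}\qquad\text{and}\qquad\big|v^\top(z_i-W_0)^{-1}v-\omega(z_i)\big|\le N^{-1/3}\quad(i=1,2).
$$
\end{Theorem}

\begin{Lemma}\label{lem:spike}
There is a proximal estimator $f$ on $\R^{d'}$ with the following property. If $\theta=\theta_v=\sqrt{N/2}\,vv^\top$ with $|v|=1$, then $\Gamma(f(Y))\ge N^{1/4}/3$ with probability $1-o(1)$, uniformly in $v$.
\end{Lemma}

\begin{proof}
Let $h(x)=1/(z_2-\min\{x,z_1\})$. This function is nondecreasing, and its Lipschitz constant is $(3\kappa)^{-2}=N/9$. Define, by functional calculus,
$$
f(y)=N^{-1/2}\,h\big(\sqrt{2/N}\,y\big).
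$$
If symmetric matrices $B$ and $B'$ have eigenpairs $(b_k,e_k)$ and $(b_l',e_l')$, then
$$
\|h(B)-h(B')\|_F^2=\sum_{k,l}(h(b_k)-h(b_l'))^2\inr{e_k,e_l'}^2\le(N/9)^2\|B-B'\|_F^2.
$$
So $f$ has Lipschitz constant at most $\sqrt2/9$. If $H$ is a primitive of $h$, then $H$ is convex, and $B\mapsto\tr H(B)$ is convex with gradient $h(B)$. Thus $f$ is a $1$-Lipschitz gradient of a convex function. Every such map is proximal \cite{Mor}.

Put $W=\sqrt{2/N}\,Y=W_0+vv^\top$. Apply Theorem~\ref{thm:iso} to $v$ and to the coordinate vectors. With probability $1-O(1/N)$, the matrix $z_1-W_0$ is positive definite, and for $i=1,2$ the numbers
$$
a_i=v^\top(z_i-W_0)^{-1}v\qquad\text{and}\qquad\bar a_i=N^{-1}\tr(z_i-W_0)^{-1}
$$
both equal $1-(i+o(1))\sqrt\kappa$. We work on this event.

Since $a_1<1$, the matrix $z_1-W$ is also positive definite. Hence $h(W)=(z_2-W)^{-1}$, and by the Sherman--Morrison formula,
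$$
2\inr{f(Y),\theta}=\sqrt2\,\frac{a_2}{1-a_2}=\Big(\frac1{\sqrt2}+o(1)\Big)\kappa^{-1/2}.
$$
The largest eigenvalue of $W$ contributes at most $(3\kappa)^{-2}$ to $\tr h(W)^2$. By interlacing, the other eigenvalues contribute at most
$$
\tr(z_2-W_0)^{-2}\le\tr\big[(z_1-W_0)^{-1}(z_2-W_0)^{-1}\big]=\frac{N(\bar a_1-\bar a_2)}{3\kappa}.
$$
Therefore $|f(Y)|^2\le(1/3+o(1))\kappa^{-1/2}$. The claim follows because $\kappa^{-1/2}=N^{1/4}$ and $1/\sqrt2-1/3>1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Take the largest $N$ with $d'\le d$. All signals and estimators will vanish on the remaining $d-d'$ coordinates, which keeps the estimators proximal. Set $M=N^3\le d^2$.

For orthogonal maps $O_1,\dots,O_M$ of $\R^{d'}$, let $f_j=O_j\circ f\circ O_j^{-1}$. Let $\theta=O_J\theta_v$, where $J$ is uniform on $\{1,\dots,M\}$ and $v$ is an independent uniform unit vector. By Lemma~\ref{lem:spike} and the rotation invariance of $g$, we have $\Gamma(f_J(Y))\ge N^{1/4}/3$ with probability $1-o(1)$, whatever the $O_j$ are.

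To choose the $O_j$, average $\E V^2e^V$ over independent Haar-distributed maps. If $J\ne J'$, then $V=N\zeta/2$, where $\zeta$ is a coordinate of a uniform unit vector in $\R^{d'}$. Since $\E e^{x\zeta}\le e^{x^2/(2d')}$ and $V^2e^V\le1+e^{2V}$, this case contributes at most $1+e$.

If $J=J'$, then $V=Nq^2/2$ with $q=\inr{v,v'}$. The density of $q$ on $[-1,1]$ is at most
$$
\sqrt N(1-q^2)^{(N-3)/2}\le\sqrt N\,e^{3/2}e^{-Nq^2/2}.
$$
So this case contributes $O(N^{5/2}/M)=o(1)$.

Hence, for large $N$, the $O_j$ can be fixed so that $\E V^2e^V\le4$. By Lemma~\ref{lem:gain}, every method satisfies $\E\Gamma(\hat\theta)_+\le2$, and therefore $\Gamma(\hat\theta)\le N^{1/4}/6$ with probability $1-o(1)$. Under the prior, with probability $1-o(1)$,
$$
|\hat\theta-\theta|^2-|f_J(Y)-\theta|^2\ge N^{1/4}/6\ge c\,d^{1/8}.
$$
It follows that some $\theta$ in the support of the prior has the required property.
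\end{proof}

\end{document}
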